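# The Smoothed Complexity of the Absolute Value Equation under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the NP-hard equation $Ax-C|x|=b$ in dimension $n$ when $A=\bar A+\sigma G$, where $G$ has independent standard Gaussian entries and $\bar A,C,b$ are arbitrary fixed data. Let $L=\|C\|/\sigma$. We give a randomized pivoting algorithm that lists all the solutions exactly, with probability at least $1-\eta$, in $2^{O(\min(n,L^2))}(n/\eta)^{O(1)}$ real arithmetic operations. No monotonicity, regularity or solvability is assumed. For $Ax-|x|=b$, the cost is thus polynomial whenever $\sigma=\Omega(1/\sqrt{\log n})$. The exponent is optimal up to a constant factor, since suitable data give $2^{\Omega(\min(n,L^2))}$ solutions with high probability. Under the randomized Gap Exponential Time Hypothesis, the same exponent is needed just to decide solvability.

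**Keywords:** absolute value equation - complementarity problem - smoothed analysis - pivoting - Kac–Rice formula

**AMS Subject Classification:** 90C33 – 90C60 – 65H20 – 60B20

## 1 Introduction

Given $A,C\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $x\in\mathbb R^n$ such that

$$Ax-C|x|=b, \tag{1}$$

where $|x|$ is taken componentwise. The standard form is $C=I$. Writing $x=x^+-x^-$ turns (1) into the horizontal linear complementarity problem

$$(A-C)x^+-(A+C)x^-=b,\qquad 0\le x^+\perp x^-\ge0 .$$

Every linear complementarity problem has this form. Deciding solvability is NP-hard, even for $C=I$ [9].

Polynomial methods for (1) rely on structural conditions, see the survey [6]. For $C=I$, the best known condition is that all singular values of $A$ exceed one [10]. A second line of work drops such conditions and applies local optimization [8]. In particular, Migot, Abdallah and Haddou [12] minimize a sub-additive merit function by the DC algorithm, with the aim of solving the AVE under no assumption besides solvability. They prove convergence to a solution under a P-function hypothesis. Yet their method fails on only one of 600 dense random equations, of dimension up to 1024, for which this hypothesis is not available. The entries of their matrices have a fixed size, so the least singular value is of order $n^{-1/2}$ (see [5] for the Gaussian case).

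This experiment suggests a question: can randomness of fixed size in each entry replace every structural assumption? We answer it in the Gaussian smoothed model of Spielman and Teng [19]. The data $\bar A,C,b$ are chosen arbitrarily, and then

$$A=\bar A+\sigma G, \tag{2}$$

where $G$ has independent standard Gaussian entries. The algorithm sees $A,C,b$ and $\sigma$, but not $\bar A$.

The complexity turns out to be governed by $L=\|C\|/\sigma$, where $\|C\|$ is the spectral norm. We prove three results.

- The expected number of solutions is at most $12ne^{4L^2}$ (Corollary 2.1).
- With probability at least $1-\eta$, all of them are computed in $2^{O(\min(n,L^2))}(n/\eta)^{O(1)}$ real arithmetic operations (Theorem 4.1). This bound does not depend on $\bar A$ or $b$, so the signal $\bar A$ may be arbitrarily larger than the noise.
- The order of the exponent cannot be improved, already for $C=I$. This is unconditional for listing the solutions, and conditional on the Gap Exponential Time Hypothesis for deciding solvability (Theorem 5.1).

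For the standard AVE, the threshold for polynomial complexity is therefore $\sigma\asymp1/\sqrt{\log n}$. By comparison, for $\bar A=0$ the condition of [10] needs $\sigma$ of order $\sqrt n$. The test problems of [12] have uniform entries and a right-hand side computed from $A$. They motivate the model (2) but are not instances of it, and our algorithm is not the DC algorithm.

The closest upper bound that we know is due to Attias et al. [1]. They approximate fixed points of randomly perturbed Lipschitz maps in time $2^{O(n)}\log(1/\varepsilon)$, with noise entries of size $n^{-1/2}$. This corresponds to the endpoint $L^2\asymp n$ of our range. Their search refines and prunes a grid, as does a method of Montanari and Subag [13] for random real polynomial systems. We also use this device, but in dimension $O(L^2+\log(n/\eta))$ instead of $n$. This reduction rests on two estimates that hold for every mean matrix: a volume bound (Theorem 2.1) and the stability of Gaussian kernels (Lemma 3.2).

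Several other ingredients are classical. Our pivoting rule is that of Katzenelson [7], and the use of integral geometry to analyze random equations follows Shub and Smale [16]. For the lower bound, we use expander codes [17] and Rubinstein's idea of making fixed points robust in the Euclidean norm by coding [14]. Gap reductions that survive Gaussian noise were also used by Soltanalian [18], for the verification of neural networks.

Section 2 proves the volume bound. Section 3 derives from it the estimates on kernels. Section 4 presents and analyzes the algorithm, and Section 5 gives the lower bounds.

## 2 A Volume Bound for Piecewise Linear Gaussian Equations

In this section, we bound the size of the solution set of a homogeneous system, uniformly in its mean matrix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\mathcal H^j$ for the $j$-dimensional Hausdorff measure. The unit sphere of $\mathbb R^d$ is $S^{d-1}$, and $\varphi_d$ is the standard Gaussian density. A *shifted Gaussian matrix* is the sum of a fixed matrix and a matrix with independent standard Gaussian entries. The norm $\chi_k$ of a standard Gaussian vector of $\mathbb R^k$ satisfies

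$$\mathbb P(\chi_k\le r)\le\big(r\sqrt{e/k}\big)^k,\qquad \mathbb P(\chi_k\ge r)\le2^{k/2}e^{-r^2/4}. \tag{3}$$

Let $1\le m<d$ and $p=d-m$. For $X\in\mathbb R^{m\times d}$, let $t(X)$ be the unique $t>0$ such that

$$\operatorname{tr}(X^TX+tI)^{-1}=1 .$$

Since $X^TX$ has at least $p$ zero eigenvalues, we have $p\le t(X)\le d$. We also set $\psi_X(t)=e^{-t}\det(X^TX+tI)$.

**Lemma 2.1.** *Let $J\in\mathbb R^{m\times d}$ be shifted Gaussian with mean $\bar J$, and let $z\in S^{d-1}$. Then*

$$\mathbb E[\det JJ^T\mid Jz=0]\le(e/p)^p\max_{t>0}\psi_{\bar J}(t).$$

*Proof.* Under the conditioning, $JJ^T=YY^T$, where $Y=J|_{z^\perp}$ is a shifted Gaussian $m\times(d-1)$ matrix. Its mean satisfies $\bar Y\bar Y^T\preceq\bar J\bar J^T$. In suitable orthonormal bases, the rows of $Y$ are $a_ie_i+g_i$, with independent standard Gaussian vectors $g_i$.

The determinant is the squared norm of the exterior product of the rows. Expand this product according to the set $I$ of rows in which $a_ie_i$ is chosen. The terms are orthogonal in $L^2$, so

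$$\mathbb E\det YY^T=\sum_{I}\frac{(d-1-|I|)!}{(p-1)!}\prod_{i\in I}a_i^2=\frac1{(p-1)!}\int_0^\infty t^{p-1}e^{-t}\det(\bar Y\bar Y^T+tI)\,dt .$$

This is at most $\frac1{(p-1)!}\int_0^\infty\psi_{\bar J}(t)\,dt/t$.

Let $t_1=t(\bar J)$, and let $w_1,\dots,w_d$ be the eigenvalues of $(\bar J^T\bar J+t_1I)^{-1}$. They sum to one, hence

$$\frac{\psi_{\bar J}(t)}{\psi_{\bar J}(t_1)}=\prod_{i=1}^d\big(1+(t-t_1)w_i\big)e^{-(t-t_1)w_i}.$$

Every factor is at most one, and at least $p$ of the $w_i$ equal $1/t_1$. The product is therefore at most $(re^{1-r})^p$ with $r=t/t_1$. We conclude since $\int_0^\infty(re^{1-r})^p\,dr/r=(p-1)!\,(e/p)^p$. □

We call a continuous map $f:\mathbb R^d\to\mathbb R^m$ *$L$-conic* if $\mathbb R^d$ is divided into finitely many polyhedral cones on each of which $f$ is linear, with a matrix of norm at most $L$. Such a map is $L$-Lipschitz. Given a matrix $B$, the *solution measure* $\mu$ of the system $Bz=f(z)$ is the restriction of $\mathcal H^{p-1}$ to $\{z\in S^{d-1}:Bz=f(z)\}$, divided by $\mathcal H^{p-1}(S^{p-1})$. If $f=0$ and $B$ has rank $m$, it is the uniform probability on the unit sphere of $\ker B$.

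**Theorem 2.1.** *Let $B\in\mathbb R^{m\times d}$ be shifted Gaussian with mean $\bar B$, let $f$ be $L$-conic, and set $\tau=\max(t(\bar B),4L^2)$. There is a deterministic absolutely continuous measure $\nu$ on $S^{d-1}$ such that*

$$\mathbb E\int h\,d\mu\le\int\mathbb E[h^2\mid Bz=f(z)]^{1/2}\,d\nu(z) \tag{4}$$

*for every non-negative measurable function $h$ of $z$, of $B$ and of further random variables independent of $B$. Moreover:*

*(a) $\nu(S^{d-1})\le6de^{4L^2}$.*

*(b) If the last $k$ columns of $\bar B$ vanish and $v$ denotes the last $k$ coordinates of $z$, then $\nu(\|v\|\le\varepsilon)\le6de^{4L^2}\big(\varepsilon\sqrt{e\tau/k}\big)^k$.*

*(c) If $L=0$ and $\Lambda:\mathbb R^d\to\mathbb R^k$ is linear with $\|\Lambda\|\le1$, then $\nu(\|\Lambda z\|\ge\varepsilon)\le6d\,2^{k/2}e^{-\varepsilon^2\tau/16}$.*

*Proof.* For $z$ interior to one of the cones, let $E$ be the matrix of $f$ on that cone, and set $J=B-E$ and $\bar J=\bar B-E$. The weighted Kac–Rice formula [2, Chapter 6], applied to the linear field $z\mapsto Jz$ on each cone, reads

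$$\mathbb E\int h\,d\mu=\frac1{\mathcal H^{p-1}(S^{p-1})}\int_{S^{d-1}}\varphi_m(\bar Jz)\,\mathbb E\big[h\sqrt{\det JJ^T}\mid Jz=0\big]\,dz .$$

By the Cauchy–Schwarz inequality and Lemma 2.1, (4) holds with

$$\frac{d\nu}{dz}=\frac{(e/p)^{p/2}}{\mathcal H^{p-1}(S^{p-1})}\,\varphi_m(\bar Jz)\max_{t>0}\psi_{\bar J}(t)^{1/2}.$$

We compare this density with the pullback of the Gaussian measure by an injective map. Set

$$\Sigma=(\bar B^T\bar B+\tau I)^{-1},\qquad\Phi(z)=\Sigma^{-1/2}\big(z-\Sigma\bar B^Tf(z)\big).$$

We have $\|\Sigma^{1/2}\bar B^T\|\le1$ and $\|\Sigma^{1/2}\|\le\tau^{-1/2}$. So $\Sigma\bar B^Tf$ is $\frac12$-Lipschitz, and $\Phi$ is injective. Also $\Phi(z)=\Sigma^{1/2}(\bar B^T\bar Jz+\tau z)$, and the matrix $\Sigma^{1/2}[\bar B^T,\sqrt\tau I]$ has orthonormal rows. Thus

$$\|\Phi(z)\|^2\le\|\bar Jz\|^2+\tau\qquad\text{for }z\in S^{d-1}. \tag{5}$$

Let $X=\Sigma^{1/2}\bar B^TE\Sigma^{1/2}$. Since $\operatorname{tr}\Sigma\le1$, we have $\|X\|_F\le L$. Since $\|X\|\le\frac12$, the series of $\log\det(I-X)$ gives

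$$\det D\Phi(z)=(\det\Sigma)^{-1/2}\det(I-X)\ge(\det\Sigma)^{-1/2}e^{-\operatorname{tr}X-L^2}. \tag{6}$$

On the other hand, the concave function $\log\det$ lies below its tangent at $\Sigma^{-1}$. For every $t>0$, this yields

$$\log\psi_{\bar J}(t)\le-\tau-\log\det\Sigma-2\operatorname{tr}X+\operatorname{tr}(E\Sigma E^T)+(\tau-t)(1-\operatorname{tr}\Sigma).$$

The fourth term is at most $L^2$. The last term is at most $4L^2$, because $\operatorname{tr}\Sigma=1$ unless $\tau=4L^2$. Comparing with (6), the term $\operatorname{tr}X$ cancels and we obtain

$$\psi_{\bar J}(t)^{1/2}\le e^{4L^2-\tau/2}\det D\Phi(z).$$

Stirling's formula gives $(2\pi e/p)^{p/2}\le3\,\mathcal H^{p-1}(S^{p-1})$. Together with (5), this shows that

$$\frac{d\nu}{dz}\le3e^{4L^2}\varphi_d(\Phi(z))\det D\Phi(z).$$

The right-hand side is non-increasing along rays, and $\int_{1/2}^1r^{d-1}dr\ge1/(2d)$. For a Borel set $\Omega\subset S^{d-1}$, let $\widehat\Omega=\{rz:z\in\Omega,\ \frac12\le r\le1\}$. Polar coordinates and the injectivity of $\Phi$ give

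$$\nu(\Omega)\le6de^{4L^2}\int_{\Phi(\widehat\Omega)}\varphi_d .$$

This proves (a). In case (b), the last $k$ coordinates of $\Phi(z)$ are $\sqrt\tau v$, so the integral is at most $\mathbb P(\chi_k\le\varepsilon\sqrt\tau)$. In case (c), $\Phi=\Sigma^{-1/2}$ and $\|\Lambda\Sigma^{1/2}\|\le\tau^{-1/2}$, so it is at most $\mathbb P(\chi_k\ge\varepsilon\sqrt\tau/2)$. It remains to apply (3). □

**Corollary 2.1.** *In the model (2), the expected number of solutions of (1) is at most $12n\exp(4\|C\|^2/\sigma^2)$.*

*Proof.* Divide the equation by $\sigma$. Almost surely, all the matrices $A-C\operatorname{diag}(s)$ with $s\in\{\pm1\}^n$ are invertible, which settles the cases $b=0$ and $n=1$. Otherwise, let the rows of $Q\in\mathbb R^{(n-1)\times n}$ be an orthonormal basis of $b^\perp$. Distinct solutions of (1) lie on distinct rays of solutions of $QAx=QC|x|$. The number of these rays is $2\mu(S^{n-1})$, and we apply Theorem 2.1(a) with $p=1$. □

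## 3 Stability of Gaussian Kernels

In this section, we show that a fixed perturbation of norm $L$ hardly moves the kernel of a shifted Gaussian matrix, provided that the dimension of the kernel is much larger than $L^2$. The perturbation may far exceed the least singular value of the matrix.

We denote by $Y^+$ the pseudo-inverse of $Y$. The first lemma is the rectangular form of an argument of Sankar, Spielman and Teng [15].

**Lemma 3.1.** *Let $Y\in\mathbb R^{m\times(m+q)}$ be shifted Gaussian and let $y\in\mathbb R^m$ be fixed. Then $\|Y^+y\|$ is stochastically dominated by $\|y\|/\chi_{q+1}$.*

*Proof.* By rotation and scaling, take $y=e_1$. Then $1/\|Y^+y\|$ is the distance from the first row to the span of the other rows. Given these rows, it is the norm of a shifted standard Gaussian vector in dimension $q+1$, which dominates $\chi_{q+1}$. □

We also need an elementary fact. If $M$ is a linear map on a Euclidean space of dimension $q$ and $w$ is uniform on its unit sphere, then

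$$\mathbb P\big(\|Mw\|\ge\tfrac12\|M\|\big)\ge3^{-q}. \tag{7}$$

Indeed, the event contains the cap of Euclidean radius one around a top singular vector, and $3^q$ such caps cover the sphere.

**Lemma 3.2.** *Let $Y\in\mathbb R^{m\times(m+q)}$ be shifted Gaussian, where $q$ is a positive multiple of 4, and let $E$ be fixed with $\|E\|\le L$. Almost surely, $Y_\theta=Y-\theta E$ has rank $m$ for all $\theta\in[0,1]$. The orthogonal projectors $\Pi_\theta$ onto $\ker Y_\theta$ satisfy*

$$\mathbb P\Big(\max_{0\le\theta\le1}\|\Pi_\theta-\Pi_0\|>\varepsilon\Big)\le6(m+q)\,3^q\Big(\frac{3L}{\varepsilon\sqrt q}\Big)^{q/4}.$$

*Proof.* Rank deficient matrices have codimension $q+1\ge2$, which gives the first claim. The derivative of $\Pi_\theta$ is $Y_\theta^+E\Pi_\theta$ plus its transpose. Since $Y_\theta^+$ takes its values in $(\ker Y_\theta)^\perp$, we have $\|\Pi_\theta'\|=\|Y_\theta^+E\Pi_\theta\|$.

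Fix $\theta$, set $r=q/4$, and let $\mu$ be the uniform probability on the unit sphere of $\ker Y_\theta$. By (7),

$$\|\Pi'_\theta\|^r\le2^r3^q\int\|Y_\theta^+Ew\|^r\,d\mu(w).$$

Fix a unit vector $w$ and condition on $Y_\theta w=0$. Then $Y_\theta^+$ is the pseudo-inverse of the shifted Gaussian matrix $Y_\theta|_{w^\perp}$, and $Ew$ is a fixed vector. Lemma 3.1 gives

$$\mathbb E\big[\|Y_\theta^+Ew\|^{2r}\mid Y_\theta w=0\big]\le L^{2r}\,\mathbb E\chi_q^{-2r}=L^{2r}\prod_{i=1}^r\frac1{q-2i}\le\Big(\frac{2L^2}q\Big)^r .$$

Theorem 2.1 with $f=0$ now yields $\mathbb E\|\Pi'_\theta\|^r\le6(m+q)3^q(3L/\sqrt q)^r$. We conclude by applying the inequalities of Jensen and Markov to $\int_0^1\|\Pi'_\theta\|\,d\theta$. □

The quantity $t(\cdot)$ is stable under the same perturbations.

**Lemma 3.3.** *Let $\bar B,E\in\mathbb R^{m\times d}$ with $\|E\|\le L$ and $p=d-m\ge\max(8,100L^2)$. For every linear hyperplane $V\subset\mathbb R^d$,*

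$$t(\bar B|_V)\le t(\bar B)\qquad\text{and}\qquad t\big((\bar B-E)|_V\big)\ge\tfrac12t(\bar B).$$

*Proof.* By interlacing, restricting $X$ to $V$ lowers $\operatorname{tr}(X^TX+tI)^{-1}$ by an amount between $0$ and $1/t$. This proves the first inequality.

For the second one, set $t_0=t(\bar B)$, $\Sigma=(\bar B^T\bar B+t_0I)^{-1}$ and $R=\operatorname{tr}\Sigma^2\ge p/t_0^2$. Let $M=(\bar B-E)^T(\bar B-E)+\frac12t_0I$. We have $M^{-1}\succeq2\Sigma-\Sigma M\Sigma$, $\|\bar B\Sigma\|_F\le1$ and $\|E\Sigma\|_F\le L\sqrt R$. Hence

$$\operatorname{tr}M^{-1}\ge1+\tfrac12t_0R-L^2R-2L\sqrt R\ge1+t_0R\Big(\frac12-\frac{L^2}p-\frac{2L}{\sqrt p}\Big)\ge1+\frac p{4t_0}\ge1+\frac2{t_0}.$$

After restriction to $V$, the trace at $t_0/2$ is still at least one. □

## 4 A Pivoting Algorithm for the Perturbed AVE

In this section, we prove the main result. An *operation* is an arithmetic operation, a square root or a comparison on real numbers, or the drawing of a uniform or Gaussian number.

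**Theorem 4.1.** *There are an absolute constant $c$ and a randomized algorithm with the following properties. Its input is $A,C,b$, together with $\sigma>0$, $L\ge\|C\|/\sigma$ and $\eta\in(0,\frac12]$. It performs at most*

$$2^{c\min(n,L^2)}(n/\eta)^c$$

*operations and outputs only exact solutions of (1). For all fixed $\bar A,C,b$, if $A$ is given by (2), then it outputs every solution of (1) with probability at least $1-\eta$, taken over $G$ and its own random choices.*

The idea is to add $k$ slack variables. Outside a set of very small measure, the solution set of the enlarged system is then locally a graph, of bounded slope, over a known subspace of dimension $k+1$. We search this subspace at finer and finer scales for the points where the slack vanishes.

### 4.1 The Enlarged System

We divide (1) by $\sigma$, so that $\sigma=1$ and $\|C\|\le L$. Two absolute constants $K\ge100$ and $\kappa\ge1$ are fixed at the end of the proof. Until then, $c$ denotes absolute constants that do not depend on them and may change from line to line.

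Let $k$ be the least multiple of 4 such that

$$k\ge K\big(L^2+\lceil\log_2(n/\eta)\rceil\big).$$

Then $e^{-k}\le\eta$, and fixed powers of $n$, $k$ and $e^{L^2}$ are at most $c^k$. If $b=0$, we output $x=0$, which is almost surely the only solution. If $n\le k$, we try all $2^n$ sign patterns. In the remaining case, it suffices to use $2^{O(k)}$ operations.

Take $Q$ as in Corollary 2.1 and draw a standard Gaussian matrix $G'\in\mathbb R^{(n-1)\times k}$. Set

$$B=[QA,\;G'],\qquad m=n-1,\qquad d=n+k,\qquad p=k+1 .$$

The matrix $B$ is shifted Gaussian with mean $\bar B=[Q\bar A,0]$. Let $P$ be the orthogonal projector onto $\mathcal N=\ker B$, and write $z=(x,v)\in\mathbb R^n\times\mathbb R^k$. With $c_1,\dots,c_n$ the columns of $QC$, define for $0\le j\le n$

$$f_j(z)=\sum_{i\le j}|x_i|c_i,\qquad H_j(z)=\big(Bz-f_j(z),\,Pz\big)\in\mathbb R^m\times\mathcal N .$$

Every solution $x$ of (1) gives a solution $z=(x,0)$ of $Bz=f_n(z)$. For $s\in\{\pm1\}^n$, the map $f_j$ is linear on the *orthant* $O_s=\{z:s_ix_i\ge0\ \forall i\}$, with a matrix $E_{s,j}$ of norm at most $L$. We call the hyperplanes $x_i=0$ the *walls*.

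The algorithm uses a parameter $\rho$. In the analysis we assume that

$$\kappa\sqrt{k/t_0}\le\rho\le2\kappa\sqrt{k/t_0},\qquad\text{where }t_0=t(\bar B). \tag{8}$$

The number $t_0$ is unknown. However, $p\le t_0\le d$, so (8) holds for one of the values $\rho=\kappa2^{-i}$ with $0\le i\le\log_2d$. We try them all.

**Definition 4.1.** *A matrix $E\in\mathbb R^{m\times d}$ is flat if*

- *(F1) $\det((B-E)B^T)>0$;*
- *(F2) $\|w\|\le\frac32\|Pw\|$ for all $w\in\ker(B-E)$;*
- *(F3) for each $i$, the solution $w\in\mathcal N^\perp$ of $(B-E)w=c_i$ satisfies $\|w\|\le\frac14$.*

*The orthant $O_s$ is flat if $E_{s,0},\dots,E_{s,n}$ are flat. It is good if, in addition, $\|v\|\le\rho\|z\|$ for all $z=(x,v)\in\ker(B-E_{s,n})$.*

**Lemma 4.1.** *There is an absolute constant $c$ such that the following holds with $\beta=(cK^{-1/8})^k+(ce^{-\kappa^2/512})^k$, for all fixed $s$ and $z=(x,v)\in S^{d-1}$.*

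*(a) If $\|y\|\le L$, then $\mathbb P(O_s\text{ is not flat}\mid Bz=y)\le\beta$.*

*(b) If $z\in O_s$ and $\|v\|\le\rho/2$, then $\mathbb P(O_s\text{ is not good}\mid Bz=f_n(z))\le\beta$.*

*Proof.* (a) Fix $E=E_{s,j}$. In the decomposition $\mathbb Rz\oplus z^\perp$, write $B=[y,Y]$ and $E=[Ez,E']$. Under the conditioning, $Y$ is a shifted Gaussian $m\times(m+k)$ matrix. Let $\Pi_\theta$ be the projector onto $\ker(Y-\theta E')$. We have $L/\sqrt k\le K^{-1/2}$. So, by Lemmas 3.1 and 3.2 and by (3), the quantities

$$\max_\theta\|\Pi_\theta-\Pi_0\|,\qquad\|Y^+y\|,\qquad\|(Y-E')^+(y-Ez)\|,\qquad\max_i\|(Y-E')^+c_i\|$$

are all at most $\frac1{10}$, except with probability $(cK^{-1/8})^k$. We show that $E$ is then flat.

Join $B$ to $B-E$ by the three segments

$$[y,Y]\longrightarrow[0,Y]\longrightarrow[0,Y-E']\longrightarrow[y-Ez,Y-E'].$$

The kernel of $[\theta y,Y]$ is the orthogonal sum of $\ker Y$ and $\mathbb R(z-\theta Y^+y)$. Its projector thus moves by at most $\frac1{10}$ along the first segment. The same holds along the third segment, and along the second one by the bound on $\Pi_\theta$. Hence every matrix $M$ on the path satisfies

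$$\|w-Pw\|\le\tfrac3{10}\|w\|\qquad\text{for all }w\in\ker M .$$

This gives (F2). It also shows that $\ker M\cap\mathcal N^\perp=\{0\}$. Since $B^T$ is a bijection onto $\mathcal N^\perp$, the function $\det(MB^T)$ does not vanish on the path. It starts at $\det BB^T>0$, which gives (F1).

For (F3), let $w^0=(Y-E')^+c_i$, and let $w^1\in\ker(B-E)$ satisfy $Pw^1=Pw^0$. Then $w=w^0-w^1$, and (F2) gives $\|w\|\le\frac52\|w^0\|\le\frac14$. A union bound over $j$ proves (a), with only the first term of $\beta$.

(b) Take $E=E_{s,n}$ and $y=Ez$. Then $\ker(B-E)$ is the orthogonal sum of $\mathbb Rz$ and $\ker(Y-E')$. Let $\Lambda$ be the projection onto the last $k$ coordinates. In view of (a), it suffices to bound the probability that $\Lambda$ has norm larger than $\rho/2$ on $\ker(Y-E')$.

The mean of $Y-E'$ is $(\bar B-E)|_{z^\perp}$, whose value of $t(\cdot)$ is at least $t_0/2$ by Lemma 3.3. By (7) and Theorem 2.1(c) with $\varepsilon=\rho/4$, the probability is at most

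$$3^k\cdot6d\,2^{k/2}e^{-\rho^2t_0/512}\le(ce^{-\kappa^2/512})^k .\qquad\square$$

### 4.2 The Algorithm

**Grids.** We identify $\mathcal N$ with $\mathbb R^p$ by an orthonormal basis. Let $\delta_\ell=2^{-\ell}/3$, draw $\xi$ uniformly in $[0,\delta_0/\sqrt p)^p$, and set

$$U_\ell=\xi+(\delta_\ell/\sqrt p)\,\mathbb Z^p .$$

The cubes of $U_\ell$ have diameter $\delta_\ell$. For $\ell\ge1$, an *edge of level $\ell$* joins a point $u\in U_{\ell-1}$ to $u+(\delta_\ell/\sqrt p)a$, where $a\in\{0,1\}^p$. Each point of $U_\ell$ is the end of exactly one such edge, possibly of length zero. At level $\ell$, the search is confined to

$$\Omega_\ell=\Big\{z=(x,v):\ \|z\|\le2\|Pz\|,\ \ \big|\|Pz\|-2\big|\le2\delta_\ell,\ \ \|v\|\le2^{-\ell}\rho\Big\}.$$

**Lifting.** Let $z$ be interior to an orthant, and consider a segment or a ray that starts at $H_j(z)$. To *lift* it through $H_j$, we follow its preimage under the linear piece of $H_j$ on the current orthant. When a wall is reached, we *pivot* to the adjacent orthant and continue. We abandon the path if the current matrix $E_{s,j}$ violates (F1), if two walls are reached at once, or if an endpoint lies on a wall.

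The determinant of $H_j$ on $O_s$ is a fixed non-zero multiple of $\det((B-E_{s,j})B^T)$. The linear pieces on the two sides of the wall $x_i=0$ differ only in column $i$. If both satisfy (F1), Cramer's rule shows that the derivative of $x_i$ has the same sign on both sides. The lift therefore crosses the wall, is unique, and is reversible. Each linear piece costs $O(d^3)$ operations.

> 1. For each $u\in U_0$ with $1\le\|u\|\le3$, start from $z=u$, so that $H_0(z)=(0,u)$. For $j=1,\dots,n$ with $c_j\ne0$, lift the ray $\lambda\mapsto(\lambda c_j,u)$, $\lambda\ge0$, through $H_{j-1}$ until $\lambda=|x_j|$ for the first time. At that point $H_j(z)=(0,u)$. Abandon $u$ as soon as $\|z\|>6$. The final points form the list $Z_0$.
> 2. For $\ell=1,\dots,T$, each $z\in Z_{\ell-1}$ and each edge $[Pz,u']$ of level $\ell$, lift $\{0\}\times[Pz,u']$ through $H_n$, starting from $z$. Abandon the path if it meets a wall, or ends, outside $\Omega_\ell$. The endpoints form the list $Z_\ell$.
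> 3. For each $(x,v)\in Z_T$, set $s=\operatorname{sign}(x)$ and solve $(A-C\operatorname{diag}(s))x'=b$ if this system is non-singular. Output $x'$ if it solves (1).
>
> **Algorithm 1:** Search for the solutions of (1), with parameters $\rho$ and $T$

Degenerate situations have probability zero. Indeed, almost surely the matrices $B-E_{s,j}$ keep rank $m$ when two columns are deleted. For $i\ne i'$, the sets

$$\{Bz=f_j(z),\ x_i=0\}\qquad\text{and}\qquad\{Bz-f_{j-1}(z)\in\mathbb Rc_j,\ x_i=x_{i'}=0\}$$

then have dimension at most $p-1$, and $\{Bz=f_n(z),\ x_i=x_{i'}=0\}$ has dimension at most $p-2$. For almost every $\xi$, the images under $P$ of the first two sets miss all grid points, and the image of the third one misses all edges. We assume this from now on.

### 4.3 The Number of Pivots

We count all the points at which a pivot could occur, whether or not the algorithm visits them.

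A *crossing of level $0$* is a triple $(i,j,z)$ such that $c_j\ne0$ and

$$x_i=0,\qquad Pz\in U_0,\qquad\|z\|\le6,\qquad Bz-f_{j-1}(z)=\lambda c_j\ \text{ with }0\le\lambda\le|x_j| .$$

It is *bad* if $z$ belongs to an orthant that is not flat. For $\ell\ge1$, a *crossing of level $\ell$* consists of an edge of level $\ell$, an index $i$ and a point $z\in\Omega_\ell$ such that $x_i=0$, $Bz=f_n(z)$ and $Pz$ lies on the edge. It is *bad* if $z$ belongs to an orthant that is not good. Distinct pivots of Algorithm 1 correspond to distinct crossings.

**Lemma 4.2.** *For every $\ell\ge0$:*

*(a) the expected size of $Z_\ell$ is at most $(c\kappa)^k$;*

*(b) the expected number of crossings of level $\ell$ is at most $(c\kappa)^k2^{-\ell}$;*

*(c) the expected number of bad crossings of level $\ell$ is at most $(c\kappa)^k2^{-\ell}\sqrt\beta$.*

*Proof.* We first fix $B$ and average over $\xi$. Let $M$ be a Borel set that does not depend on $\xi$. If $M$ lies in finitely many subspaces of dimension $p$, the area formula gives

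$$\mathbb E_\xi\,\#\{z\in M:Pz\in U_\ell\}\le(\sqrt p/\delta_\ell)^p\,\mathcal H^p(M). \tag{9}$$

If the subspaces have dimension $p-1$ and $y\in\mathcal N$ is fixed, it gives

$$\mathbb E_\xi\,\#\{(z,\theta)\in M\times[0,1]:Pz-\theta y\in U_\ell\}\le(\sqrt p/\delta_\ell)^p\,\|y\|\,\mathcal H^{p-1}(M). \tag{10}$$

We use repeatedly that the spheres $S^{p-1}$ and $S^{p-2}$ have measure at most $c^kp^{-p/2}$.

*Level 0.* Statement (a) follows by comparing the volume of a grid cube with that of the ball of radius 4. For (b), fix $i$ and $j$. Restrict the system $Bz=f_{j-1}(z)$ to the wall $x_i=0$ and project it onto $c_j^\perp$. This gives a system of size $(m-1)\times(d-1)$ covered by Theorem 2.1. By (9) and polar coordinates, the mean over $\xi$ of the number of crossings $(i,j,z)$ is at most $c^k$ times the mass of its solution measure. Theorem 2.1(a) proves (b).

At a crossing we have $\|Bz\|\le L\|z\|$. For (c), we therefore apply (4) to the indicator $h$ of the event that $\|Bz\|\le L$ and that the unit vector $z$ lies in a non-flat orthant. Almost every point of the wall lies in exactly two orthants. Conditioning further on the whole vector $Bz$, Lemma 4.1(a) bounds the conditional mean of $h$ by $2\beta$. This proves (c).

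*Level $\ell\ge1$.* Let $\mu$ be the solution measure of $Bz=f_n(z)$, and let $\mu_i$ be that of its restriction to the wall $x_i=0$. For both systems $\tau\le t_0$, by Lemma 3.3 and because $4L^2\le p\le t_0$. Let $\Gamma$ be the set of unit vectors with $\|v\|\le2^{-\ell}\rho$. By Theorem 2.1(b) and (8), the corresponding measures $\nu$ give $\Gamma$ a mass of at most $(c\kappa2^{-\ell})^k$. In particular,

$$\mathbb E\mu(\Gamma)\le(c\kappa2^{-\ell})^k,\qquad\mathbb E\mu_i(\Gamma)\le(c\kappa2^{-\ell})^k .$$

A ray that meets $\Omega_\ell$ has its direction in $\Gamma$. It meets $\Omega_\ell$ within an interval of length $8\delta_\ell$, at distance between 1 and 6 from the origin. By (9),

$$\mathbb E\,\#Z_\ell\le c^k\delta_\ell^{1-p}\,\mathbb E\mu(\Gamma)\le(c\kappa)^k,$$

since $p-1=k$. There are $2^p$ edge vectors, each of length at most $\delta_\ell$. By (10), the expected number of crossings is at most

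$$c^k\delta_\ell^{2-p}\sum_{i=1}^n\mathbb E\mu_i(\Gamma)\le(c\kappa)^k2^{-\ell}.$$

Finally, $\|v\|\le\rho/2$ on $\Gamma$. For the bad crossings, (4) and Lemma 4.1(b) thus give an additional factor $\sqrt{2\beta}$. □

### 4.4 Correctness

The next lemma is deterministic. Its proof runs the algorithm backward from a solution.

**Lemma 4.3.** *Assume that there are finitely many crossings, that none is bad, and that none has level larger than $T$. Let $x^*$ be a solution of (1) such that $(x^*,0)$ is interior to a good orthant. Then Algorithm 1 outputs $x^*$.*

*Proof.* By (F2), a positive multiple $z^*$ of $(x^*,0)$ satisfies $\|Pz^*\|=2$. Set $u^*=Pz^*$, and let $u_\ell$ be the lower corner of the half-open cube of $U_\ell$ that contains $u^*$. The edges $[u_{\ell-1},u_\ell]$ form a polygonal path from $u_0$ to $u^*$. Every point of its $\ell$-th edge is within path length $2\delta_\ell$ of $u^*$.

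We lift this path backward through $H_n$, starting from $z^*$. This is possible near $z^*$, where $H_n$ is a linear isomorphism. As long as the lift stays in good orthants, its derivative satisfies

$$\|\dot v\|\le\rho\|\dot z\|\le\tfrac32\rho\|P\dot z\| .$$

Since $v=0$ at $z^*$, above the $\ell$-th edge we have $\|v\|\le3\rho\delta_\ell=2^{-\ell}\rho$. With (F2), this shows that the lift lies in $\Omega_\ell$ there. Any wall point that it reaches is therefore a crossing. As this crossing is not bad, the next orthant is good and the lift continues.

We obtain points $z_\ell$ with $H_n(z_\ell)=(0,u_\ell)$ for all $\ell\ge0$. There is no crossing above level $T$, so $z_T$ lies in the orthant of $z^*$. By reversibility, if $z_0\in Z_0$, then $z_T\in Z_T$ and Step 3 outputs $x^*$.

It remains to show that $z_0\in Z_0$. Note that $1\le\|u_0\|\le3$. Suppose that $z$ is interior to a flat orthant and satisfies $H_j(z)=(0,u_0)$, as $z_0$ does for $j=n$. If $c_j=0$, then $H_{j-1}=H_j$. Otherwise, $H_{j-1}(z)=(\lambda c_j,u_0)$ with $\lambda=|x_j|$. We decrease $\lambda$ to zero and lift through $H_{j-1}$.

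In a flat orthant $O_s$, this lift has the form $z=z'+\lambda w$, with $z'\in\ker(B-E_{s,j-1})$, $Pz'=u_0$ and $\|w\|\le\frac14$. Hence $|x_j|$ varies more slowly than $\lambda$, and $\lambda<|x_j|$ after the starting point. Moreover, (F2) gives $\|z\|\le\frac92+\frac14\|z\|$, that is, $\|z\|\le6$. Any wall point reached is thus a crossing of level 0, and the next orthant is flat.

The lift therefore reaches a point interior to a flat orthant with $H_{j-1}(z)=(0,u_0)$. Its reverse is exactly the path followed from that point in stage $j$ of Step 1. After $n$ stages we have $H_0(z)=(0,u_0)$, which means $z=u_0$. So Step 1, started from $u_0$, produces $z_0$. □

*Proof of Theorem 4.1.* Almost surely, each matrix $A-C\operatorname{diag}(s)$ is invertible, and so is each matrix obtained from $Q(A-C\operatorname{diag}(s))$ by deleting one column. In particular, no solution has a zero coordinate.

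Apply (4) to the system $QAx=QC|x|$, with $h$ the indicator that $(x,0)$ lies in an orthant that is not good. This function also depends on the independent matrix $G'$. By Lemma 4.1(b), the probability that some solution lies in such an orthant is at most $12ne^{4L^2}\sqrt\beta$.

By Lemmas 4.2 and 4.3, Algorithm 1 therefore misses a solution with probability at most

$$(c\kappa)^k\big(\sqrt\beta+2^{-T}\big).$$

We first choose $\kappa$ so large that $\kappa e^{-\kappa^2/1024}$ is small, and then $K$ so large that $\kappa K^{-1/16}$ is small. Finally, we take for $T$ a large constant multiple of $k$. The probability above is then at most $e^{-k}/2$.

By Lemma 4.2, the expected number of operations is $2^{O(k)}$. By Markov's inequality, a suitable budget of $2^{O(k)}$ operations is exceeded with probability at most $e^{-k}/2$. We run Algorithm 1 with this budget for each candidate value of $\rho$ and take the union of the outputs. One of these values satisfies (8), so all the solutions are found with probability at least $1-e^{-k}\ge1-\eta$. □

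## 5 Optimality of the Exponent

In this section, we take $C=I$, so that $L=1/\sigma$.

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) [4, 11] in its standard bounded occurrence form. It concerns 3-CNF formulas with $N$ variables, each occurring a bounded number of times. Call such a formula *$\gamma$-far* if every assignment violates at least $\gamma N$ clauses. The hypothesis states that, for some $\gamma,\delta>0$ and some occurrence bound, no randomized algorithm of cost $O(2^{\delta N})$ distinguishes satisfiable formulas from $\gamma$-far ones with probability $\frac23$.

We assume it for the model of computation in which the algorithm runs. The reduction below applies both to the real number model of Section 4 and to Turing machines that read the digits of $A$.

**Theorem 5.1.** *Consider the equation $(\bar A+\sigma G)x-|x|=b$.*

*(a) There is an absolute constant $c>0$ with the following property. If $q=\min(n,\sigma^{-2})\ge1/c$, then for some $\bar A$ and $b$ the equation has at least $2^{cq}$ solutions with probability at least $1-2e^{-cq}$.*

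*(b) Assume Gap-ETH. Let $q(n)\le n$ be a positive integer, computable in time polynomial in $n$, such that $q(n+1)\le2q(n)$ and $q(n)/\log n\to\infty$. Let $\sigma=q(n)^{-1/2}$. Then no randomized algorithm of cost $2^{o(q(n))}$ decides solvability with probability at least $\frac34$ for all $\bar A$ and $b$.*

The noise may corrupt a positive fraction of the equations, and exact solutions have to survive. We obtain this by building an error correcting code into the equation.

Let $\phi(t)=(|t|-|t-1|+1)/2$ be the projection onto $[0,1]$. A *gate* applies $\phi$ to an affine function of the inputs and of earlier gates. A *local network* has $O(N)$ gates, and its depth, fan-in, fan-out and coefficients are bounded. The vector of its gate values is an $O(1)$-Lipschitz function of its input. We assume that $N$ is a power of 4, which can be arranged by adding unused variables and dividing $\gamma$ by 4.

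**Lemma 5.1.** *There is $\alpha_0>0$ such that, for all large $N$, one can construct in polynomial time a binary linear code $\mathcal C\subset\{0,1\}^{2N}$ of dimension at least $N$ and a local network $D:\mathbb R^{2N}\to[0,1]^{2N}$ such that*

$$\|D(x)-a\|\le\tfrac12\|x-a\|\qquad\text{whenever }a\in\mathcal C\text{ and }\|x-a\|\le2\alpha_0\sqrt N .$$

*In particular, distinct codewords are more than $2\alpha_0\sqrt N$ apart.*

*Proof.* Let $\varepsilon=1/432$. By [3], there are constants $\Delta$ and $\alpha_1>0$ and explicit bipartite graphs with $2N$ left vertices of degree $\Delta$ and $N/2$ right vertices, in which every set $S$ of at most $\alpha_1N$ left vertices has at least $(1-\varepsilon)\Delta|S|$ neighbors. Split the right vertices into pieces of degree at most $4\Delta$. This preserves expansion and leaves at most $N$ right vertices. Let $\mathcal C$ be the code that has these vertices as parity checks.

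The network performs one round of voting, in the manner of [17]. It first computes $\phi(3x_i-1)$ for each $i$. Each edge then casts a vote, equal to the parity of these values over the other edges of its check. The parity is computed with the gates $\phi(g+g'-1)$ and $\phi(1-g)$, so it is exact on Boolean values and always lies in $[0,1]$. Finally, $D(x)_i=\phi(3m_i-1)$, where $m_i$ is the mean vote of the edges at $i$.

Let $S=\{i:|x_i-a_i|>\frac13\}$, so that $|S|\le9\|x-a\|^2$. With $72\alpha_0^2=\alpha_1$, we have $2|S|\le\alpha_1N$. Let $R=\{i:D(x)_i\ne a_i\}$. For $i\in R$, more than $\Delta/3$ edges at $i$ share their check with another edge coming from $S$. In particular, $R$ is empty if $S$ is empty.

Otherwise, take $R'\subset R$ of size $\min(|R|,|S|)$. By expansion, at most $2\varepsilon\Delta|S\cup R'|\le4\varepsilon\Delta|S|$ edges from $S\cup R'$ share their check with another such edge. Hence $|R'|\le12\varepsilon|S|<|S|$, and so $R'=R$. We conclude that

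$$\|D(x)-a\|^2\le|R|\le108\,\varepsilon\|x-a\|^2=\tfrac14\|x-a\|^2 .$$

The last claim follows because $D$ fixes every codeword. □

**Lemma 5.2.** *Fix $\gamma>0$ and an occurrence bound. There is $c_0>0$ such that, from a formula with $N$ variables and $N$ large, one can construct in polynomial time $W\in\mathbb R^{r\times r}$ and $w\in\mathbb R^r$, with $N\le r=O(N)$ and $\|W\|=O(1)$, having the following property. For every continuous map $F$ with $\|F(y)\|\le c_0\|y\|$, the equation*

$$y=W|y|+w+F(y) \tag{11}$$

*has at least as many solutions as the formula has satisfying assignments, and it has no solution if the formula is $\gamma$-far.*

*Proof.* We may assume that $\gamma$ is rational. Identify the variables with $N$ coordinates on which the codewords of $\mathcal C$ take all $2^N$ values. For each clause, add to the network $D$ the gate $\phi\big(1-\sum_\lambda\phi(2\lambda-1)\big)$, where $\lambda$ runs over its literals $x_i$ or $1-x_i$. Let $V(x)$ be the sum of the clause gates. Then $V(a)=0$ if $a$ encodes a satisfying assignment. If the formula is $\gamma$-far, rounding at $\frac12$ shows that $V(x)\ge\gamma N$ for every real $x$.

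For each gate $g=\phi(\ell_g)$, introduce two unknowns and the equations

$$y_g=\ell_g,\qquad y_g'=\ell_g-1 .$$

Add one unknown $y_0$ and the equation

$$y_0=2|y_0|+(V-\gamma N/2)/\sqrt N .$$

On the right-hand sides, replace each input $x_i$ by the output gate $D_i$, and then each gate value $g$ by $(|y_g|-|y_g'|+1)/2$. This gives a system $y=W|y|+w$. The row of $y_0$ has bounded norm. The rest of $W$ has boundedly many bounded entries in each row and column. Thus $\|W\|=O(1)$.

Given an input $x$ and an error vector $\zeta\in\mathbb R^r$, evaluate the gate equations in order, with $\zeta$ added to their right-hand sides. This defines a vector $Y(x,\zeta)$ of gate unknowns, an output $D(x,\zeta)$, a sum $V(x,\zeta)$ and the number

$$R(x,\zeta)=\big(V(x,\zeta)-\gamma N/2\big)/\sqrt N+\zeta_0 .$$

The maps $Y$, $D$ and $R$ are $O(1)$-Lipschitz, and their norms at the origin are $O(\sqrt N)$. A vector $y$ solves (11) if and only if $y=(Y(x,\zeta),y_0)$ with

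$$x=D(x,\zeta),\qquad y_0-2|y_0|=R(x,\zeta),\qquad\zeta=F(y). \tag{12}$$

Suppose that the formula is $\gamma$-far and that (12) holds. Since $D(x,0)\in[0,1]^{2N}$, we have $\|x\|=O(\sqrt N+\|\zeta\|)$. Since $|y_0|\le|R(x,\zeta)|$, the same bound holds for $\|y\|$. For $c_0$ small, it follows that $\|\zeta\|=O(c_0\sqrt N)$. Then $R(x,\zeta)\ge\gamma\sqrt N/2-O(c_0\sqrt N)>0$, whereas $y_0-2|y_0|\le0$. This is a contradiction.

Now let $a\in\mathcal C$ encode a satisfying assignment. Choose a small constant $\alpha\le\alpha_0$, and then a small constant $\alpha'>0$, such that on the set

$$\|x-a\|\le\alpha\sqrt N,\qquad\|\zeta\|\le\alpha'\sqrt N$$

we have $R(x,\zeta)\le0$ and $\|D(x,\zeta)-a\|\le\alpha\sqrt N$. This is possible because $R(a,0)=-\gamma\sqrt N/2$ and by Lemma 5.1. For $c_0$ small, the continuous map

$$(x,\zeta)\mapsto\Big(D(x,\zeta),\ F\big(Y(x,\zeta),-R(x,\zeta)\big)\Big)$$

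sends this set into itself. Brouwer's theorem gives a fixed point, which satisfies (12) with $y_0=-R(x,\zeta)$. The vector $x$ is determined by $y$ and lies within $\alpha_0\sqrt N$ of $a$. Hence distinct codewords give distinct solutions. □

*Proof of Theorem 5.1.* Take $W$ and $w$ from Lemma 5.2, and suppose that $\min(n,\sigma^{-2})\ge K_0N$ for a large constant $K_0$. Let $\varepsilon_0$ be a small constant. By trying $r+1$ values, find $\varepsilon\in(0,\varepsilon_0/n]$ such that $W+\varepsilon I$ is invertible. Set

$$\widehat W=\begin{pmatrix}W+\varepsilon I&0\\0&\varepsilon I_{n-r}\end{pmatrix},\qquad\bar A=\widehat W^{-1},\qquad b=\widehat W^{-1}\begin{pmatrix}w\\0\end{pmatrix}.$$

With $x=(y,y')$ and $G$ split accordingly, the perturbed AVE becomes

$$\begin{aligned}y&=(W+\varepsilon I)|y|+w-\sigma(W+\varepsilon I)(G_{11}y+G_{12}y'),\\y'&=\varepsilon|y'|-\varepsilon\sigma(G_{21}y+G_{22}y').\end{aligned}$$

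With probability at least $1-2e^{-N/2}$, we have $\|G_{11}\|\le3\sqrt r$ and $\|G\|\le3\sqrt n$. The second equation is then a contraction in $y'$. Its unique solution depends continuously on $y$ and satisfies $\|y'\|\le6\varepsilon\sqrt n\,\|y\|$. After substitution, the first equation has the form (11), with

$$\|F(y)\|=O(\varepsilon_0+\sigma\sqrt r)\,\|y\|\le c_0\|y\| .$$

For (a), take the formula with no clause and the largest admissible $N$. We obtain at least $2^N$ solutions, with $N\ge q/(4K_0)$.

For (b), given a formula with $N$ variables, take the least $n$ such that $q(n)\ge K_0N$. For large $N$, we have $q(n)\le2K_0N$ and $n=2^{o(N)}$. Build $\bar A$ and $b$, draw $G$, and run the supposed algorithm. This distinguishes satisfiable formulas from $\gamma$-far ones with probability $\frac34-o(1)$ at cost $2^{o(N)}$, which contradicts Gap-ETH. □

## 6 Conclusion

Under Gaussian noise on $A$, the number of operations needed to list the solutions of $Ax-C|x|=b$ is $2^{\Theta(\min(n,\|C\|^2/\sigma^2))}$ for the worst choice of the data, up to polynomial factors. In particular, noise of any fixed size in each entry makes every standard AVE solvable with polynomially many real arithmetic operations, with high probability.

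The constants in our proof are large, and we make no claim about practical efficiency or bit complexity. Two questions raised by the experiments of [12] remain open. The first is whether Theorem 4.1 extends to uniform noise and to a right-hand side generated from a planted solution. The second is whether the sub-additive DC algorithm, with random restarts, attains the same threshold.
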